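# Stochastic gradient descent with increasing step sizes computes ridge regression in one pass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when one pass of unregularized stochastic gradient descent (SGD) can match ridge regression on every well-specified least-squares problem. Let $n$ be the sample size, $\lambda$ the ridge parameter, and $R^2$ the usual moment bound on the features. We give an explicit increasing step-size schedule for which averaged SGD reproduces the ridge estimator of the same sample. If $\lambda\gg R^2\log(n)/n$, the distance between the two estimators is negligible relative to the error of ridge regression, uniformly in the dimension, the spectrum and the signal-to-noise ratio. This threshold is sharp: if $\lambda\ll R^2\log(n)/n$, no choice of step sizes and averaging weights keeps the risk ratio bounded, even when tuned to the problem. For nonincreasing step sizes, the sharp threshold is $R^2/\sqrt n$. For Gaussian features, SGD with warm-up also matches early-stopped gradient flow within a factor $\log n$, and can outperform all nonincreasing schedules by a factor $n/\log n$.

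**Keywords:** stochastic gradient descent, ridge regression, implicit regularization, warm-up, least-squares

## 1 Introduction

Large models are often trained by one pass of SGD, and it is natural to ask whether this procedure can replace an explicit penalty. Let $(x,y)$ be a square-integrable random pair in $\mathcal H\times\mathbb R$, where $\mathcal H$ is a real separable Hilbert space. We wish to minimize $L(\theta)=\frac12E[(y-\langle x,\theta\rangle)^2]$ from independent copies $(x_t,y_t)$, $0\le t<n$. Ridge regression returns

$$\hat\theta_\lambda=\arg\min_\theta\ \frac1n\sum_{t<n}(y_t-\langle x_t,\theta\rangle)^2+\lambda\|\theta\|^2 .$$

SGD uses each sample once and has no penalty:

$$\theta_0=0,\qquad\theta_{t+1}=\theta_t-\gamma_tg_t,\qquad g_t=(\langle x_t,\theta_t\rangle-y_t)x_t.\tag{1}$$

Zou et al. (2021) ask whether SGD generalizes as well as ridge regression on each individual problem. They answer positively for one-hot features. For Gaussian features, they allow SGD more samples, by a factor that grows with the signal-to-noise ratio. Wu et al. (2025) show that gradient descent dominates ridge regression when this ratio is bounded, and that SGD with decaying step sizes is incomparable with both.

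Kahalé (2026) obtains a comparison under moment conditions alone and at every noise level. It holds within a factor $\log^2n$ for $\lambda$ of order $1/n$ or larger. However, his algorithm, SGDIR, applies an explicit penalty during its first phase. He leaves open whether such a comparison holds for SGD itself.

### 1.1 Contributions

We settle this question. Let $R$ be the constant of Assumption A1 below, and set

$$\rho=\frac{R^2\log n}{\lambda n},\qquad m=\Big\lfloor\frac n2\min(1,\sqrt\rho)\Big\rfloor .$$

For $0\le t<n$, our weights, step sizes and estimator are

$$w_t=\min(1,n^{t/m-1}),\qquad\gamma_t=\frac{w_t}{R^2+\lambda\sum_{t<j<n}w_j},\qquad\bar\theta=\frac{\sum_{t<n}w_t\theta_t}{\sum_{t<n}w_t}.\tag{2}$$

The first $m$ steps form a geometric warm-up. The step sizes keep increasing afterwards and end at $1/R^2$. Our main results are the following.

1. **SGD computes the ridge estimator** (Theorem 1). When the noise is homoscedastic or absent,
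$$E\|\bar\theta-\hat\theta_\lambda\|_\Sigma^2\le C(\rho+\sqrt\rho)\,E\|\hat\theta_\lambda-\theta^*\|_\Sigma^2,$$
where $\Sigma$ is the covariance operator, $\theta^*$ minimizes $L$, and $C$ is an absolute constant. Hence the ratio of the two risks tends to $1$ as $\rho\to0$, uniformly over all such problems.

2. **Two sharp thresholds** (Theorem 3). In the range $\lambda\ge R^2/n$, SGD is within a constant factor of ridge regression on every problem if and only if $\lambda\gtrsim R^2\log(n)/n$. With nonincreasing step sizes, it is so if and only if $\lambda\gtrsim R^2/\sqrt n$. The lower bounds allow step sizes of any magnitude and any linear combination of the iterates, all tuned to the problem.

3. **Gradient flow and power laws** (Theorems 2 and 4). For Gaussian features, SGD with warm-up is within a factor $C\log n$ of gradient flow stopped at any time up to order $n/\operatorname{tr}\Sigma$. On fixed noiseless problems with eigenvalues $i^{-\alpha}$, it attains the rate $n^{-3+1/\alpha}\log n$, whereas nonincreasing schedules cannot beat $n^{-2+1/\alpha}$.

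Informally, warm-up is needed because gradient noise is proportional to the current loss. Part of this noise falls in flat directions, where later steps never remove it. Steps must therefore be small while the loss is large.

### 1.2 Other related work

Neu and Rosasco (2018) and Wu, Braverman and Yang (2020) show that suitable averages of unregularized iterates mimic an $\ell_2$ penalty in expectation. The schedule (2) builds on this observation. It also gives all samples after the warm-up the same influence, so it reproduces the fluctuations of ridge regression as well as its mean.

Polyak and Juditsky (1992) and Frostig et al. (2015) show that one-pass methods match the empirical risk minimizer of a strongly convex objective. There, any penalty is part of the objective given to the algorithm.

Li et al. (2026) and Colomban, Bach and Schaipp (2026) study step-size schedules under power-law assumptions. Riabinin et al. (2026) explain warm-up through a smoothness constant that varies with the loss, and Topollai and Choromanska (2026) through the contraction of individual eigendirections. Our mechanism is statistical and operates well inside the stable range of step sizes.

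Section 2 gives the assumptions, and Section 3 analyzes $\bar\theta$. Sections 4 and 5 contain the comparisons with ridge regression and gradient flow. Section 6 presents the lower bounds, and Section 7 concludes. The longer proofs are in the appendix.

## 2 Notation and main assumptions

Let $\Sigma=E[x\otimes x]$ and $\|v\|_\Sigma^2=\langle v,\Sigma v\rangle$. Unless stated otherwise, $c$ and $C$ denote positive absolute constants whose values may change. We assume that $n\ge100$.

**Assumption A1.** The loss $L$ has a minimizer $\theta^*$ and, with $\varepsilon=y-\langle x,\theta^*\rangle$,
$$E[\|x\|^2x\otimes x]\preccurlyeq R^2\Sigma,\qquad E[\varepsilon^2x\otimes x]\preccurlyeq\sigma^2\Sigma .$$

**Assumption A2.** We have $E[\varepsilon|x]=0$ and $\sigma^2/\chi\le E[\varepsilon^2|x]\le\sigma^2$ for some $\chi\ge1$.

Assumption A1 comes from Bach and Moulines (2013). It implies $E[\varepsilon x]=0$ and $\Sigma\preccurlyeq R^2I$. In Assumption A2, the value $\chi=1$ covers homoscedastic and noiseless problems.

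For an estimator $\psi$, let $\mathcal E(\psi)=E\|\psi-\theta^*\|_\Sigma^2$, which is twice its expected excess risk. Set

$$S=\Sigma+\lambda,\qquad\delta=\frac{R^2}{\lambda n},\qquad B=\lambda^2\|S^{-1}\theta^*\|_\Sigma^2,\qquad V=\frac{\sigma^2}n\operatorname{tr}(\Sigma^2S^{-2}).$$

Except in Section 5, we assume that $R^2/n\le\lambda\le R^2$, so that $1/n\le\delta\le1$. Larger values of $\lambda$ can be handled by increasing $R$.

For a random vector $v$, let $N(v)=(E\|S^{-1}v\|_\Sigma^2)^{1/2}$. Then $N(\varepsilon x)^2\le nV$. We will compare both $\bar\theta$ and $\hat\theta_\lambda$ with

$$\tilde\theta=\theta_\lambda+\frac1n\sum_{t<n}S^{-1}\varepsilon_tx_t,\qquad\text{where }\theta_\lambda=S^{-1}\Sigma\theta^* .$$

Note that $\mathcal E(\tilde\theta)\le B+V$.

### 2.1 SGD estimators

An *SGD estimator* is a vector $\psi=\sum_{t=0}^np_t\theta_t$, where the step sizes $\gamma_t\ge0$ and the real weights $p_t$ are deterministic. As $\theta_0=0$, we may assume that $\sum_tp_t=1$. Let

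$$\eta_t=\theta_t-\theta^*,\qquad\zeta_t=(x_t\otimes x_t-\Sigma)\eta_t,\qquad\xi_t=\zeta_t-\varepsilon_tx_t .$$

Then $g_t=\Sigma\eta_t+\xi_t$, and both $(\zeta_t)$ and $(\xi_t)$ are martingale differences. Define

$$\pi_t(\mu)=\prod_{j<t}(1-\gamma_j\mu),\qquad b(\mu)=\sum_tp_t\pi_t(\mu),\qquad\phi_t(\mu)=\gamma_t\sum_{k>t}p_k\prod_{t<j<k}(1-\gamma_j\mu).$$

Unrolling $\eta_{t+1}=(I-\gamma_t\Sigma)\eta_t-\gamma_t\xi_t$ gives

$$\mathcal E(\psi)=\|b(\Sigma)\theta^*\|_\Sigma^2+\sum_{t<n}E\|\phi_t(\Sigma)\xi_t\|_\Sigma^2.\tag{3}$$

A problem is *Gaussian* if $x$ is a centered Gaussian vector and $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $x$. Assumptions A1 and A2 then hold with $R^2=3\operatorname{tr}\Sigma$ and $\chi=1$. Let $\ell_t=\sigma^2+E\|\eta_t\|_\Sigma^2$. Wick's formula gives $E[\xi_t\otimes\xi_t]=\ell_t\Sigma+\Sigma E[\eta_t\otimes\eta_t]\Sigma$, and so

$$\ell_t\Sigma\preccurlyeq E[\xi_t\otimes\xi_t]\preccurlyeq2\ell_t\Sigma.\tag{4}$$

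## 3 Bounding the expected excess risk

This section uses only Assumption A1. Let $W_t=\sum_{j<t}w_j$ and $W=W_n$.

### 3.1 An exact identity

**Lemma 1.** *The estimator (2) satisfies*

$$\frac1W\sum_{t<n}w_tg_t+\lambda\bar\theta=-\frac{R^2}W\theta_n.\tag{5}$$

*Proof.* By (1) and (2), $w_tg_t=(R^2+\lambda\sum_{t<j<n}w_j)(\theta_t-\theta_{t+1})$. Sum over $t$ and use $\sum_{t<j}(\theta_t-\theta_{t+1})=-\theta_j$. ∎

Equation (5) resembles the first-order condition of ridge regression, except that each gradient is evaluated at the current iterate. Substituting $g_t=\Sigma\eta_t+\zeta_t-\varepsilon_tx_t$ turns it into

$$S(\bar\theta-\tilde\theta)=\sum_{t<n}\Big(\frac{w_t}W-\frac1n\Big)\varepsilon_tx_t-\frac1W\sum_{t<n}w_t\zeta_t-\frac{R^2}W\theta_n.\tag{6}$$

### 3.2 The multiplicative noise

To bound $\zeta_t$, we use the standard splitting of the iterates (Jain et al., 2018; Kahalé, 2026). Let $P_t=I-\gamma_tx_t\otimes x_t$. Write $\eta_t=u_t+e_t+f_t$, where $u_t=-\pi_t(\Sigma)\theta^*$, $e_0=f_0=0$, and

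$$e_{t+1}=P_te_t-\gamma_t(x_t\otimes x_t-\Sigma)u_t,\qquad f_{t+1}=P_tf_t+\gamma_t\varepsilon_tx_t .$$

**Lemma 2.** *If $\gamma_0\le\dots\le\gamma_{n-1}\le1/R^2$, then*

$$\sum_{t<n}\gamma_tE\|e_t\|_\Sigma^2\le R^2\sum_{t<n}\gamma_t^2\|u_t\|_\Sigma^2,\tag{7}$$

$$N(\zeta_t)^2\le\frac{R^2}{2\lambda}\big(\|u_t\|_\Sigma^2+E\|e_t\|_\Sigma^2\big)+2R^2\gamma_t\,nV.\tag{8}$$

*Proof.* The vectors $e_t$ and $f_t$ are centered and independent of $(x_t,y_t)$, so the cross terms in their recursions vanish. Also $E[P_t^2]\preccurlyeq I-\gamma_t\Sigma$. Hence
$$E\|e_{t+1}\|^2\le E\|e_t\|^2-\gamma_tE\|e_t\|_\Sigma^2+\gamma_t^2R^2\|u_t\|_\Sigma^2,$$
which sums to (7).

If $E[f_t\otimes f_t]\preccurlyeq\gamma_t\sigma^2I$, then
$$E[f_{t+1}\otimes f_{t+1}]\preccurlyeq\gamma_t\sigma^2(I-\gamma_t\Sigma)+\gamma_t^2\sigma^2\Sigma=\gamma_t\sigma^2I.$$
As the step sizes are nondecreasing, $E[f_t\otimes f_t]\preccurlyeq\gamma_t\sigma^2I$ for all $t<n$. Finally,
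$$N(\zeta_t)^2\le2E\big[(\langle x_t,u_t+e_t\rangle^2+\langle x_t,f_t\rangle^2)\,\|S^{-1}x_t\|_\Sigma^2\big].$$
Use $\|S^{-1}x\|_\Sigma^2\le\|x\|^2/(4\lambda)$ in the first term and the covariance bound in the second. Assumption A1 then gives (8). ∎

The next lemma quantifies the effect of the warm-up.

**Lemma 3.** *Let $\log n\le m\le n/2$, $w_t=\min(1,n^{t/m-1})$ and $\beta=(\log n)/m$. For $0\le a\le1$,*
$$\sum_{t<n}w_t^2e^{-aW_t}\le23\beta\,(a+1/n)^{-2}.$$

*Proof.* We have $2/n\le\beta\le1$ and $w_{t+1}\le(1+2\beta)w_t$. Thus $w_t\le1/n+2\beta W_t$. Let $a'=a+1/n\le2$. For $z\in[W_t,W_{t+1}]$, we have $e^{-aW_t}\le e^{2-a'z}$. The sum is therefore at most
$$e^2\int_0^\infty(1/n+2\beta z)e^{-a'z}\,dz=e^2\,\frac{a'/n+2\beta}{a'^2}\le\frac{3e^2\beta}{a'^2}.\qquad∎$$

### 3.3 Combining bounds

**Proposition 1.** *Under Assumption A1, the estimator (2) satisfies*
$$E\|\bar\theta-\tilde\theta\|_\Sigma^2\le C(\rho+\sqrt\rho)B+C\min(1,\sqrt\rho)V .$$

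*Proof.* Since $\rho\ge(\log n)/n$, we have $\log n\le m\le n/2$ and $W\ge n-m$. The weights are nondecreasing with mean at least $1/2$, so $\sum_{t<j<n}w_j\ge(n-1-t)/2$. Consequently,

$$\gamma_t\ge\frac{w_t}{2\lambda n},\qquad R^2\gamma_t\le\frac{w_t}{1+(n-1-t)/(2\delta n)},\qquad\sum_{t<n}(R^2\gamma_t)^2\le3\delta n.\tag{9}$$

Let $Q=\sum_tw_t^2\|u_t\|_\Sigma^2$. By (9), $\pi_t(\mu)^2\le e^{-aW_t}$ for $0\le\mu\le R^2$, where $a=\mu/(\lambda n)\le1$. Lemma 3 gives $Q\le23\beta n^2B$.

By (7), (9) and $w_t\le1$,
$$\sum_tw_t^2E\|e_t\|_\Sigma^2\le\frac2\delta\sum_t(R^2\gamma_t)^2\|u_t\|_\Sigma^2 .$$
For $t\le3n/4$, we have $R^2\gamma_t\le10\delta w_t$. For $t>3n/4$, we have $\|u_t\|_\Sigma^2\le5Q/n$, because $\|u_t\|_\Sigma$ is nonincreasing and $w_j=1$ for $j\ge n/2$. The right-hand side is thus at most $200\delta Q+30Q$.

By (9) and the Cauchy–Schwarz inequality, $\sum_tR^2\gamma_t\le n\sqrt{3\delta}$. Hence (8) yields
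$$Z:=\frac1{n^2}\sum_tw_t^2N(\zeta_t)^2\le C\delta n\beta B+C\sqrt\delta\,V .$$

We now bound $N(\cdot)^2$ for each term of (6). Since $\sum_t(w_t/W-1/n)^2\le1/W-1/n\le2m/n^2$, the first term gives at most $2mV/n$. The second gives at most $4Z$.

For the third, $\theta_n$ has mean $(I-\pi_n(\Sigma))\theta^*$, and unrolling the recursion gives $N(\theta_n)^2\le B/\lambda^2+\sum_t\gamma_t^2N(\xi_t)^2$. By (9), this term gives at most $4\delta^2B+8Z+24\delta V$.

To conclude, note that $\delta n\beta=\rho n/m\le4(\rho+\sqrt\rho)$, and that $m/n$ and $\sqrt\delta$ are at most $\min(1,\sqrt\rho)$. ∎

## 4 Comparison with ridge regression

We now show that ridge regression is also close to $\tilde\theta$. Following Mourtada and Rosasco (2022), we use exchangeability and the Sherman–Morrison formula in place of matrix concentration. Let $S_k=\lambda+\frac1n\sum_{t<k}x_t\otimes x_t$, where $x_n$ is one more independent copy of $x$.

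**Lemma 4.** *For $k\in\{n-1,n\}$ and $v\in\mathcal H$,*
$$E\|(S_k^{-1}-S^{-1})v\|_\Sigma^2\le25\delta\|S^{-1}v\|_\Sigma^2.$$

*Proof.* Let $u=S^{-1}v$ and $z_k=S_k^{-1}v-u$. Then $S_{k+1}z_{k+1}=(S-S_{k+1})u$. By Assumption A1, the second moment of this vector is at most $4R^2\|u\|_\Sigma^2/n$.

The vector $z_{k+1}$ is symmetric in $x_0,\dots,x_k$, and $k+1\ge n$. Therefore
$$E\langle x_k,z_{k+1}\rangle^2\le E\langle z_{k+1},S_{k+1}z_{k+1}\rangle\le\lambda^{-1}E\|S_{k+1}z_{k+1}\|^2\le4\delta\|u\|_\Sigma^2 .$$

Let $h=\langle x_k,S_k^{-1}x_k\rangle/n$. Since $S_{k+1}^{-1}x_k=S_k^{-1}x_k/(1+h)$,
$$\langle x_k,z_k\rangle=\langle x_k,z_{k+1}\rangle+\frac h{1+h}\langle x_k,u+z_k\rangle,\qquad\Big(\frac h{1+h}\Big)^2\le\frac h4\le\frac{\|x_k\|^2}{4\lambda n}.$$
As $x_k$ is independent of $z_k$, the finite number $a=(E\|z_k\|_\Sigma^2)^{1/2}$ satisfies
$$a\le2\sqrt\delta\|u\|_\Sigma+\tfrac12\sqrt\delta\,(\|u\|_\Sigma+a).$$
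Since $\delta\le1$, this gives $a\le5\sqrt\delta\|u\|_\Sigma$. ∎

**Proposition 2.** *Under Assumptions A1 and A2, $E\|\hat\theta_\lambda-\tilde\theta\|_\Sigma^2\le36\delta(B+V)$. In particular,*

$$\mathcal E(\hat\theta_\lambda)\le(1+6\sqrt\delta)^2(B+V).\tag{10}$$

*Proof.* We have
$$\hat\theta_\lambda-\tilde\theta=-\lambda(S_n^{-1}-S^{-1})\theta^*+\frac1n\sum_{t<n}\varepsilon_t(S_n^{-1}-S^{-1})x_t .$$
By Assumption A2, these $n+1$ terms are orthogonal. The first contributes at most $25\delta B$, by Lemma 4. With $x=x_{n-1}$ and $h$ defined as above for $k=n-1$,
$$(S_n^{-1}-S^{-1})x=\frac{(S_{n-1}^{-1}-S^{-1})x}{1+h}-\frac h{1+h}S^{-1}x .$$
Apply Lemma 4 conditionally on $x$ to the first part, and Assumption A1 to the second. The expected squared $\Sigma$-norm is at most $(5+\frac12)^2\delta\operatorname{tr}(\Sigma^2S^{-2})$. By symmetry, the $n$ noise terms contribute at most $36\delta V$. ∎

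In the other direction, Kahalé (2026, Theorem 4) proves that, if Assumption A1 holds, $E[\varepsilon|x]=0$ and $E[\varepsilon^2|x]\ge\sigma^2/\chi$, then
$$\mathcal E(\hat\theta_\lambda)\ge\frac B4+\frac{\sigma^2}{\chi n}\operatorname{tr}\big[\Sigma^2(\Sigma+\lambda+R^2/n)^{-2}\big].$$
As $\lambda\ge R^2/n$, it follows that

$$\mathcal E(\hat\theta_\lambda)\ge\tfrac14(B+V/\chi).\tag{11}$$

**Theorem 1.** *Under Assumptions A1 and A2, for $R^2/n\le\lambda\le R^2$, the estimator (2) satisfies*

$$E\|\bar\theta-\hat\theta_\lambda\|_\Sigma^2\le C(\rho+\chi\sqrt\rho)\,\mathcal E(\hat\theta_\lambda),\tag{12}$$

$$\mathcal E(\bar\theta)\le C(\rho+\chi)\,\mathcal E(\hat\theta_\lambda).\tag{13}$$

*Proof.* Propositions 1 and 2, the triangle inequality and (11) give (12). Proposition 1 also gives $\mathcal E(\bar\theta)\le C(1+\rho)B+CV$, which implies (13) by (11). ∎

The proof of (13) does not use the upper bound on $E[\varepsilon^2|x]$. It therefore holds under the assumptions of Kahalé (2026, Proposition 2). The factor obtained there for SGDIR is $\rho^2+\chi\log n$ with noise, and $\rho^2+1$ without.

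## 5 Comparison with gradient flow

In this section the problem is Gaussian, $R^2=3\operatorname{tr}\Sigma$, and $0<T\le n/(320\operatorname{tr}\Sigma)$. We set $\lambda=1/T$. Let $\theta^{\rm GF}_T$ be the gradient flow of $\frac1{2n}\sum_t(y_t-\langle x_t,\theta\rangle)^2$ at time $T$, started from $0$.

Define $w_t$ as in Lemma 3 with $m=\lfloor n/4\rfloor$. Run (1) with $\gamma_t=\gamma w_t$, where $\gamma=20T/n$. Let $\psi_T$ be the average of the iterates $\theta_t$ with $n/2\le t<n$. Set

$$F(s)=\|e^{-s\Sigma}\theta^*\|_\Sigma^2,\qquad K(s)=\operatorname{tr}(\Sigma^2e^{-s\Sigma}),\qquad G=\frac{K(4T)}n\|S^{-1}\theta^*\|_\Sigma^2 .$$

**Lemma 5.** $\mathcal E(\psi_T)\le C\,(F(T)+G\log n+V)$.

**Lemma 6.** *If $\mathcal H$ is finite-dimensional, then $\mathcal E(\theta_T^{\rm GF})\ge\frac14(F(T)+G+V)$.*

These lemmas, proved in Appendices A and B, give the following.

**Theorem 2.** *For every finite-dimensional Gaussian problem and $0<T\le n/(320\operatorname{tr}\Sigma)$,*
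$$\mathcal E(\psi_T)\le C(\log n)\,\mathcal E(\theta_T^{\rm GF}).$$

Thus, once warm-up is allowed, gradient flow can have a polynomial advantage on Gaussian problems only by running beyond time $n/(320\operatorname{tr}\Sigma)$.

## 6 Lower bounds

Our lower bounds rest on the next lemma. It shows that an estimator that fits the eigenvalue $\mu$ but not the eigenvalue $\nu$ must transfer gradient noise to the eigenspace of $\nu$.

**Lemma 7.** *For every SGD estimator $\psi$ and all $\mu,\nu\ge0$,*

$$(\mu-\nu)\sum_{t<n}\phi_t(\nu)\pi_t(\mu)=b(\nu)-b(\mu).\tag{14}$$

*If the problem is Gaussian and $\Sigma$ has eigenvalues $\mu_i$, then*

$$\mathcal E(\psi)\ge\|b(\Sigma)\theta^*\|_\Sigma^2+\sum_i\mu_i^2\sum_{t<n}\phi_t(\mu_i)^2\ell_t.\tag{15}$$

*Proof.* By telescoping,
$$\pi_k(\nu)-\pi_k(\mu)=(\mu-\nu)\sum_{t<k}\gamma_t\pi_t(\mu)\prod_{t<j<k}(1-\gamma_j\nu).$$
Multiplying by $p_k$ and summing gives (14). The bound (15) follows from (3) and (4). ∎

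### 6.1 Sharp thresholds

Fix $R$ and define
$$\mathcal C(n,\lambda)=\sup_{(x,y)}\ \inf_\psi\ \frac{\mathcal E(\psi)}{\mathcal E(\hat\theta_\lambda)}.$$
The supremum is over all problems with $\mathcal E(\hat\theta_\lambda)>0$ that satisfy Assumptions A1 and A2 with $\chi=1$ and some $\sigma\ge0$. The infimum is over all SGD estimators, which may therefore depend on the problem. Define $\mathcal C^\downarrow(n,\lambda)$ in the same way, with nonincreasing step sizes.

**Theorem 3.** *Let $R^2/n\le\lambda\le R^2$, $\rho=R^2\log n/(\lambda n)$ and $\tau=R^4/(\lambda^2n)$. Then*

$$\max\big\{(1+6\sqrt\delta)^{-2},\ c\rho^{2/3}\big\}\le\mathcal C(n,\lambda)\le1+C(\rho^{1/4}+\rho),$$

$$c\,\tau^{1/3}\le\mathcal C^\downarrow(n,\lambda)\le C(1+\tau).$$

The proof is in Appendix C. Thus $\mathcal C$ tends to $1$ when $\rho\to0$, and is bounded exactly when $\rho$ is bounded. Likewise, $\mathcal C^\downarrow$ is bounded exactly when $\tau$ is bounded. For example, when $\lambda=R^2n^{-3/4}$, the schedule (2) has risk ratio $1+o(1)$ on every problem in this class. On some of them, every nonincreasing schedule has ratio at least $cn^{1/6}$.

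### 6.2 Power-law spectra

The hard problems of Theorem 3 vary with $n$. A separation also occurs on fixed problems.

**Theorem 4.** *Consider a noiseless Gaussian problem with $\mu_i=i^{-\alpha}$, $i\ge1$, where $\alpha>1$. Suppose that $\theta^*$ is in the range of $\Sigma$ and has at least two nonzero coordinates in its eigenbasis. The following hold, with constants depending only on $\alpha$ and $\theta^*$.*

1. *For $T=n/(320\operatorname{tr}\Sigma)$, we have $\mathcal E(\psi_T)\le Cn^{-3+1/\alpha}\log n$.*
2. *If $1\ge\gamma_0\ge\dots\ge\gamma_{n-1}$ and $\psi$ is a convex combination of the iterates, then $\mathcal E(\psi)\ge cn^{-2+1/\alpha}$.*

*Proof.* The first part follows from Lemma 5, since $F(T)\le CT^{-3}$, $K(4T)\le CT^{-2+1/\alpha}$ and $\|S^{-1}\theta^*\|_\Sigma\le C$.

For the second, let $\mu>\mu'$ be two eigenvalues where $\theta^*$ has nonzero coordinates, and let $s=\sum_t\gamma_t\le n$. If $b(\mu)\ge1/4$, then $\mathcal E(\psi)\ge c$. Suppose that $b(\mu)<1/4$.

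Since $b(z)\ge1-zs$ on $[0,1]$, we have $s\ge\mu s>3/4$. For the same reason, $b(\nu)\ge1/2$ for every eigenvalue $\nu\le1/(2s)$. For these eigenvalues, (14) gives $\sum_t\phi_t(\nu)\pi_t(\mu)\ge1/4$.

As the step sizes are nonincreasing, $\pi_t(\mu)\le\pi_t(\mu')e^{-(\mu-\mu')ts/n}$. Moreover, $\ell_t\ge c\pi_t(\mu')^2$. Hence $\sum_t\pi_t(\mu)^2/\ell_t\le Cn/s$, and the Cauchy–Schwarz inequality gives $\sum_t\phi_t(\nu)^2\ell_t\ge cs/n$. By (15),
$$\mathcal E(\psi)\ge\frac{cs}n\sum_{\mu_i\le1/(2s)}\mu_i^2\ge\frac cn\,s^{-1+1/\alpha}\ge cn^{-2+1/\alpha}.\qquad∎$$

For constant step sizes, a saturation of this kind appears in Berthier, Bach and Gaillard (2020). Theorem 4 shows that decay and averaging do not remove it, while warm-up does.

## 7 Conclusion

One pass of SGD with increasing step sizes is asymptotically equivalent to ridge regression when $\lambda\gg R^2\log(n)/n$. No schedule is uniformly competitive below this threshold, and nonincreasing schedules already fail below $R^2/\sqrt n$.

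Our comparisons concern well-specified models and the squared loss. The lower bounds concern the recursion (1) with deterministic parameters, so they do not cover momentum or data-dependent step sizes. Theorem 3 locates both thresholds, but does not give the exact growth of the risk ratio below them.

## Appendix A. Proof of Lemma 5

By linearity, it suffices to treat the cases $\theta^*=0$ and $\sigma=0$ separately. Note that $\gamma\operatorname{tr}\Sigma\le1/16$.

Suppose that $\theta^*=0$. The averaged iterates lie in the constant-step phase, so
$$0\le\phi_t(\mu)\le\frac{C\gamma}n\min\Big(n,\frac1{\gamma\mu}\Big)\le\frac C{n(\mu+\lambda)}.$$
By (8), $N(\xi_t)^2\le6nV$. Hence (3) gives $\mathcal E(\psi_T)\le CV$.

Suppose that $\sigma=0$, and let $s_t=\sum_{j<t}\gamma_j$. Apply (3) to $\psi=\theta_t$, and use (4) and $e^{2\gamma\mu_i}\le2$. This gives a Volterra inequality, in the spirit of Paquette et al. (2021):
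$$\ell_t\le F(s_t)+\sum_{j<t}\gamma_j^2\ell_j\sum_i4\mu_i^2e^{-2\mu_i(s_t-s_j)}.$$

Iterating bounds $\ell_t-F(s_t)$ by a sum over $k\ge1$, chains $j=j_1<\dots<j_{k+1}=t$ and indices $i_1,\dots,i_k$, of the terms
$$F(s_j)\prod_{q=1}^k4\gamma_{j_q}^2\mu_{i_q}^2e^{-2\mu_{i_q}\Delta_q},\qquad\Delta_q=s_{j_{q+1}}-s_{j_q}.$$
Let $r$ be a link with the smallest eigenvalue. The product of the exponentials is at most
$$e^{-\mu_{i_r}(s_t-s_j)}\prod_{q\ne r}e^{-\mu_{i_q}\Delta_q}.$$

Fix $j$, $k$ and $r$. Pair each link $q<r$ with the time $j_{q+1}$, and each link $q>r$ with the time $j_q$. Sum over these times, starting next to link $r$. For fixed $l'$, the sum of $\gamma_le^{-\mu|s_l-s_{l'}|}$ over the indices $l$ on one side of $l'$ is at most $2/\mu$. Each link $q\ne r$ thus contributes a factor of at most $8\gamma\operatorname{tr}\Sigma\le1/2$. There are $k$ choices for $r$, and $\sum_kk2^{1-k}=4$. Hence
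$$\ell_t\le F(s_t)+16\sum_{j<t}\gamma_j^2F(s_j)K(s_t-s_j).$$

Let $t\ge n/2$, so that $s_t\ge5T$. The terms with $s_j>T$ contribute at most $16\gamma\operatorname{tr}(\Sigma)F(T)\le F(T)$. In the other terms, $K(s_t-s_j)\le K(4T)$. Lemma 3 with $a=2\gamma\mu$ gives
$$\sum_j\gamma_j^2F(s_j)\le C\,\frac{\log n}n\|S^{-1}\theta^*\|_\Sigma^2.$$
Thus $\ell_t\le2F(T)+CG\log n$, and convexity completes the proof. ∎

## Appendix B. Proof of Lemma 6

We may assume that $\Sigma$ is diagonal and positive definite. Let $\hat\Sigma=\frac1n\sum_tx_t\otimes x_t$, $A=e^{-T\hat\Sigma}$ and $q(z)=(1-e^{-Tz})/z$. Then
$$\mathcal E(\theta^{\rm GF}_T)=E\|A\theta^*\|_\Sigma^2+\frac{\sigma^2}nE\operatorname{tr}[\Sigma\hat\Sigma q(\hat\Sigma)^2].$$
As $q(z)\ge1/(z+\lambda)$, the second term is at least the risk of ridge regression when $\theta^*=0$. By (11), it is at least $V/4$.

The law of $x$ is invariant under sign changes of its coordinates. Hence $E[A]$ is diagonal, and
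$$E\|A\theta^*\|_\Sigma^2=\sum_{i,j}\mu_j(\theta_i^*)^2E[A_{ij}^2].$$
Let $a_i=E[A_{ii}]$. Two applications of Jensen's inequality give $a_i\ge e^{-T\mu_i}$.

For $i\ne j$, rotate the law of $x$ by an angle $\omega$ in the plane $(i,j)$. This conjugates $E[A]$ by the same rotation, so $E[A_{ij}]$ has derivative $\pm(a_i-a_j)$ at $\omega=0$. The Fisher information of the $n$ feature vectors about $\omega$ is $n(\mu_i-\mu_j)^2/(\mu_i\mu_j)$. The Cramér–Rao inequality then implies
$$\mu_jE[A_{ij}^2]\ge\mu_ic_{ij}(a_i-a_j)^2,\qquad c_{ij}=\frac{\mu_j^2}{n(\mu_i+\mu_j+\lambda)^2}.$$

We have $\sum_jc_{ij}\le T\operatorname{tr}(\Sigma)/n\le1$. The coefficient of $\mu_i(\theta_i^*)^2$ is therefore at least
$$a_i^2+\sum_jc_{ij}(a_i-a_j)^2\ge\max\Big(a_i^2,\ \frac12\sum_jc_{ij}a_j^2\Big).$$
Since $\mu_i+\mu_j+\lambda\le(\mu_i+\lambda)e^{T\mu_j}$, we have $\sum_jc_{ij}a_j^2\ge K(4T)/(n(\mu_i+\lambda)^2)$. Thus $E\|A\theta^*\|_\Sigma^2\ge\max(F(T),G/2)$. ∎

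## Appendix C. Proof of Theorem 3

### C.1 Upper bounds

The upper bound on $\mathcal C$ follows from (12) and the triangle inequality.

For $\mathcal C^\downarrow$, take $\gamma_t=1/(\lambda n)$ and average $\theta_0,\dots,\theta_{n-1}$ uniformly. For $0\le\mu\le R^2$,
$$0\le b(\mu)\le\frac{2\lambda}{\mu+\lambda},\qquad0\le\phi_t(\mu)\le\frac2{n(\mu+\lambda)}.$$
By (3), $\mathcal E(\psi)\le4B+4n^{-2}\sum_tN(\xi_t)^2$. By (7) and $\sum_t\pi_t(\mu)^2\le nb(\mu)$,
$$\sum_tE\|e_t\|_\Sigma^2\le\sum_t\|u_t\|_\Sigma^2\le4nBR^2/\lambda.$$
Hence (8) gives $\mathcal E(\psi)\le C(B+\tau B+V)$. Now apply (11).

### C.2 A one-dimensional problem

Take a Gaussian problem with $\Sigma=\nu=R^2/3$, $\theta^*=1$ and $\sigma^2=\lambda n$. By (14) with $\mu=0$, we have $\nu\sum_t\phi_t(\nu)=1-b(\nu)$. Then (15) and the Cauchy–Schwarz inequality give
$$\mathcal E(\psi)\ge\nu b(\nu)^2+\lambda(1-b(\nu))^2\ge\frac{\lambda\nu}{\lambda+\nu}=B+V.$$
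By (10), $\mathcal C^\downarrow\ge\mathcal C\ge(1+6\sqrt\delta)^{-2}\ge1/49$.

### C.3 A family of hard problems

By rescaling $x$, we may assume that $R^2=36$. We will prove lower bounds $cM^2$, where $M^2$ is of order $\rho^{2/3}$ or $\tau^{1/3}$. By C.2, we may assume that $M$ exceeds a large absolute constant.

Consider a Gaussian problem with the following structure.

- The eigenvalue $\nu=\lambda/M\le1$ has multiplicity $d_\nu=\lceil1/\nu\rceil$, and $\theta^*$ is orthogonal to its eigenspace.
- The other eigenvalues form a set $\Lambda\subset[M\lambda,\infty)$ of size $J$. Their multiplicities satisfy $\sum_{\mu\in\Lambda}d_\mu\mu\le10$.
- For $\mu\in\Lambda$, the projection of $\theta^*$ on the eigenspace of $\mu$ has squared norm $\mu$.
- The noise variance is $\sigma^2=JnM\lambda^3$.

Then $\operatorname{tr}\Sigma\le12$, so Assumption A1 holds. Moreover, $B\le J\lambda^2$ and $\operatorname{tr}(\Sigma^2S^{-2})\le12/(M\lambda)$. By (10), $\mathcal E(\hat\theta_\lambda)\le CJ\lambda^2$. It therefore suffices to prove that

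$$\mathcal E(\psi)\ge cJM^2\lambda^2.\tag{16}$$

Write $\phi_t=\phi_t(\nu)$. By (15), $\mathcal E(\psi)\ge\sum_{\mu\in\Lambda}\mu^2b(\mu)^2+\nu\sum_t\phi_t^2\ell_t$. Hence, for every real sequence $(h_t)$,

$$\nu\Big(\sum_t\phi_th_t\Big)^2\le\mathcal E(\psi)\sum_t\frac{h_t^2}{\ell_t}.\tag{17}$$

We may assume that $\mathcal E(\psi)\le10^{-4}JM^2\lambda^2$, since otherwise (16) holds. Apply (17) with $h_t=1$, using $\ell_t\ge\sigma^2$ and $\nu\sum_t\phi_t=1-b(\nu)$. Together with the bias term, this gives

$$|1-b(\nu)|\le10^{-2},\qquad\sum_{\mu\in\Lambda}b(\mu)^2\le10^{-4}J.\tag{18}$$

Let $a_t(\mu)$ be the contribution of the eigenspace of $\mu$ to $E\|\eta_t\|_\Sigma^2$. By (4), for $\mu\in\Lambda\cup\{\nu\}$,

$$a_{t+1}(\mu)\ge(1-\gamma_t\mu)^2a_t(\mu)+\gamma_t^2d_\mu\mu^2\ell_t.\tag{19}$$

For $\mu\in\Lambda$, set $z_t(\mu)=\mu|\pi_t(\mu)|$. Since $a_0(\mu)=\mu^2$, we have $a_t(\mu)\ge z_t(\mu)^2$.

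### C.4 Arbitrary step sizes

Let
$$J=\Big\lceil\frac{\log n}5\Big\rceil,\qquad M=\Big(\frac J{\lambda n}\Big)^{1/3},\qquad\Lambda=\{2^{-j}:2J<j\le3J\},\qquad d_\mu=\Big\lceil\frac1{J\mu}\Big\rceil.$$
As $M$ is large, so is $n$, and $M\lambda\le J/n\le8^{-J}$. The conditions of C.3 thus hold. Let $\bar\mu=\max\Lambda$. We claim that, for every $t$,

$$\Big(\sum_{\mu\in\Lambda}z_t(\mu)\Big)^2\le100\,\ell_t.\tag{20}$$

Suppose first that $\gamma_j\le1/\bar\mu$ for all $j<t$. Then $\pi_t$ is nonnegative and nonincreasing on $[0,\bar\mu]$, and $\pi_t(2\mu)\le\pi_t(\mu)^2$ when $2\mu\le\bar\mu$. The terms with $\pi_t(\mu)\ge1/4$ sum to at most twice the largest such $\mu$, hence to at most $8\max_\Lambda z_t$. The other terms satisfy $z_t(2\mu)\le z_t(\mu)/2$, so they sum to at most $2\max_\Lambda z_t$. This proves (20).

Suppose now that $\gamma_j>1/\bar\mu$ for some $j<t$. Then $z_{j+1}(\mu)^2\le\gamma_j^2\bar\mu^2\ell_j$. Also $d_\mu\mu^2\ge8^{-J}/J\ge J\bar\mu^2$. By (19), $a_{j+1}(\mu)\ge Jz_{j+1}(\mu)^2$ for all $\mu\in\Lambda$, and this inequality persists at later times. The Cauchy–Schwarz inequality again gives (20).

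Take $h_t=\sum_{\mu\in\Lambda}(\mu-\nu)\pi_t(\mu)$. By (14) and (18), $\sum_t\phi_th_t\ge J/2$. By (20), $h_t^2\le100\ell_t$. Hence (17) gives
$$\mathcal E(\psi)\ge\frac{\nu J^2}{400n}=\frac{JM^2\lambda^2}{400},$$
which is (16).

### C.5 Nonincreasing step sizes

Let $M=(n\lambda^2)^{-1/6}$ and $\Lambda=\{M\lambda,2M\lambda,1,2\}$. The eigenvalue $1$ has multiplicity $7$, and the other three are simple. Since $\lambda\le n\lambda^2=M^{-6}$, the conditions of C.3 hold with $J=4$. By (14) and (18),

$$0.9\le\mu\sum_t\phi_t\pi_t(\mu)\le1.1\qquad(\mu\in\Lambda).\tag{21}$$

By (19),

$$\ell_t\ge a_t(1)\ge\prod_{j<t}(1-2\gamma_j+8\gamma_j^2).\tag{22}$$

Let $s=\sum_t\min(\gamma_t,1)$ and $s^*=1/(M^3\lambda)$. We show that $\mathcal E(\psi)\ge c/(M^4n)=cM^2\lambda^2$ in each of two cases.

**Case $s\ge s^*$.** For all $\gamma\ge0$,
$$(1-2\gamma)^2(1+\min(\gamma,1))\le1-2\gamma+8\gamma^2.$$
Also $1+z\ge2^z$ on $[0,1]$. Since the step sizes are nonincreasing, (22) gives $\pi_t(2)^2/\ell_t\le2^{-ts/n}$. These terms sum to at most $2n/s$. By (17) with $h_t=\pi_t(2)$ and (21),
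$$\mathcal E(\psi)\ge c\nu s^*/n=c/(M^4n).$$

**Case $s<s^*$.** Let $\mu=M\lambda$ and $h_t=\pi_t(\mu)-\pi_t(2\mu)$. By (21), $\sum_t\phi_th_t\ge0.35/\mu$.

Let $\gamma_0,\dots,\gamma_{k-1}$ be the step sizes that exceed $1$, and let $\Pi_t=\prod_{j<\min(t,k)}(1+\gamma_j)$. For $0\le z\le2\mu$, convexity in $z$ and the bound $zs^*\le2/M^2$ give
$$|\pi_t(z)-1|\le\prod_{j<t}(1+\gamma_jz)-1\le(1+z(\Pi_t-1))e^{zs^*}-1\le2z(s^*+\Pi_t-1).$$
Thus $|h_t|\le6\mu(s^*+\Pi_t-1)$.

We next show that $\ell_t\ge\nu(\Pi_t-1)^2/8$. This is trivial if $k=0$. For $t\le k$, (22) gives $\ell_t\ge\Pi_t^2$. If $k\ge1$, then (19) gives
$$a_k(\nu)\ge\gamma_{k-1}^2\nu\,\Pi_{k-1}^2\ge\nu\Pi_k^2/4.$$
For $t>k$, it follows that $a_t(\nu)\ge(1-2\nu s^*)a_k(\nu)\ge\nu\Pi_t^2/8$, as required.

We also have $\ell_t\ge\sigma^2=4\lambda/M^5$. Therefore
$$\frac{h_t^2}{\ell_t}\le C\mu^2\Big(\frac{(s^*)^2}{\sigma^2}+\frac1\nu\Big)\le\frac{CM}\lambda.$$
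By (17), $\mathcal E(\psi)\ge c\nu\lambda/(\mu^2Mn)=c/(M^4n)$. This proves (16) and completes the proof of Theorem 3. ∎
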